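# Oracle asymptotic normality without variable selection for non-convex high-dimensional $M$-estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper derives the limit distribution of the global minimizer of a non-convex penalized loss when variable selection fails. The active covariates are Gaussian, and the inactive ones are independent of them but otherwise arbitrary. Consistency of the residuals, at any rate, implies oracle efficiency of the active coefficients in linear regression and of their direction in Cox's model. No restricted eigenvalue or entropy condition is needed. In linear regression with Gaussian covariates, the limit remains normal even without consistency, and the noise variance is replaced by the out-of-sample prediction error. For independent covariates we compute this variance for SCAD, MCP, bridge regression, best subset selection and the reparametrization map for sparsity (RePS). For RePS it equals the oracle variance above an explicit critical penalty, and increases to $7/4$ times that value as the penalty vanishes.

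## 1. Introduction

The limit distribution of a non-convex penalized estimator is usually obtained by proving that it selects exactly the active variables, and then applying a low-dimensional central limit theorem. This approach underlies the oracle theory of SCAD, MCP and bridge regression [9, 10, 21], its extension to Cox's model [4], and the theory of global minimizers [22]. It requires conditions on the whole design, and a penalty large enough to suppress every spurious correlation.

Nishiyama [13] proposed to penalize the $\ell_1$-norm of a smoothly transformed parameter. The aim was oracle normality under any micro-penalty $\lambda\ll n^{-1/2}$ and, ultimately, freedom from restricted eigenvalue conditions. The witness argument in [13] exhibits the oracle as a local minimizer. It cannot identify the global minimizer, because the Jacobian of the transformation annihilates every zero coordinate, whatever the true support. Under a small penalty, the global minimizer selects many noise variables and may almost interpolate the data. We determine its distribution.

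The closest earlier result is that of Wager, Du, Taylor and Tibshirani [19]. For Gaussian covariates, they showed that an unpenalized treatment effect has a normal law governed by the prediction risk. Bellec and Zhang [3] treat convex penalties. For general nuisance classes, the standard theories use Donsker conditions [12] or cross-fitting [6]. Precise risk asymptotics are known for $\ell_1$-interpolation [20], whereas the analysis of global $\ell_q$-minimizers with $q<1$ in [23] uses the non-rigorous replica method.

There are three main results.

- **Oracle equivalence without selection** (Theorems 5 and 12). Consistent residuals suffice, for arbitrary inactive covariates independent of the active ones. In linear regression this yields a tuning threshold valid for every such design with normalized columns.
- **Normality without consistency** (Theorem 9). For Gaussian inactive covariates with any covariance, the linear regression estimator is asymptotically the oracle estimator plus an independent Gaussian error.
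- **The exact variance** (Theorem 15). For independent Gaussian covariates with $p/n\to\infty$, the variance is given by a one-dimensional integral. For the global RePS estimator with $\lambda/\lambda_c\to x\in[0,\infty]$,
$$
\sqrt n(\hat\theta_{\mathcal S}-\theta^*_{\mathcal S})\xrightarrow{d}
\mathcal N\Big(0,\ \sigma^2\big\{1+\tfrac34(1-x^{8/7})_+\big\}I\Big),
$$
where $\lambda_c$ is given in (10).

## 2. Framework and definitions

### 2.1. High-dimensional $M$-estimation

We write $\|\cdot\|$ for the Euclidean norm, and $\|r\|_n^2=\|r\|^2/n$ for $r\in\mathbb R^n$. "W.h.p." means with probability tending to one.

The active set $\mathcal S$ has fixed size $s$. Write
$$
X=(X_{\mathcal S},Z),\qquad \theta=(\vartheta,b),\qquad \theta^*=(\vartheta^*,0),\qquad \gamma^*=X\theta^*,
$$
where $\vartheta^*\in\mathbb R^s$ is fixed and has non-zero entries.

**Assumption 1 (Design and models).** The entries of $X_{\mathcal S}$ are i.i.d. $\mathcal N(0,1)$. The random $n\times(p-s)$ matrix $Z$ is independent of the pair formed by $X_{\mathcal S}$ and the responses. One of the following models holds.

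- *Linear model.* We have $y=\gamma^*+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$ and $\sigma>0$. The loss is $\mathcal L_n(\gamma)=\frac12\|y-\gamma\|^2$.
- *Cox's model.* The triples $(x_{i,\mathcal S},T_i,D_i)$ of covariate, observed time and event indicator are i.i.d., with hazard $a_0(t)e^{\gamma_i^*}$. Censoring is independent of the covariate and event time, and occurs by a finite time $\tau$. Both $\mathsf P(T_1=\tau)$ and $\pi_0=\mathsf P(D_1=1)$ are positive. The loss $\mathcal L_n$ is the negative log-partial likelihood.

Let $g=\nabla\mathcal L_n$, so that $-g$ is the vector of ordinary or martingale residuals. Given a deterministic penalty $P\ge0$, let $\hat\theta=(\hat\vartheta,\hat b)$ be a global minimizer of
$$
Q(\theta)=n^{-1}\mathcal L_n(X\theta)+P(\theta).
$$
The oracle estimator $\hat\vartheta^{\rm or}$ minimizes $\mathcal L_n(X_{\mathcal S}\vartheta)$. All minimizers and approximate minimizers are chosen measurably.

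### 2.2. Micro-penalties

The penalty must have a small slope in the active coordinates. It need not be convex or separable.

**Assumption 2 (Micro-penalty).** We have $P(\theta^*)\to0$. There are sets $\mathcal B_n$, numbers $\varrho_n\in(0,1]$ and a neighborhood $\mathcal O$ of $\vartheta^*$ for which the following hold uniformly in $b\in\mathcal B_n$.

(a) For $\vartheta'\in\mathcal O$ and $\vartheta$ in any fixed bounded set,
$$
|P(\vartheta,b)-P(\vartheta',b)|\le o(n^{-1/2})\{\varrho_n+P(\vartheta',b)\}\|\vartheta-\vartheta'\|.
$$

(b) For some $q(b)\in[0,1]$ and all $|\alpha-1|\le n^{-1/4}$,
$$
P(\vartheta^*,\alpha b)\le P(\vartheta^*,b)\{1+q(b)(\alpha-1)+o(1)|\alpha-1|\}.
$$

The RePS map of [13], with constants $\nu,\varsigma>0$, is
$$
\phi(\beta)_j=\beta_j\big(1-e^{-\nu|\beta_j|^3/M}\big),\qquad M=\varsigma\log\sum_k e^{\beta_k^2/\varsigma}.
$$
The RePS estimator minimizes $Q$ with $P(\theta)=\lambda\|\phi^{-1}(\theta)\|_1$.

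## 3. Penalty and likelihood computations

**Lemma 3 (Examples of micro-penalties).** Suppose that $P(\theta^*)=o(\varrho_nn^{-1/2})$.

(i) Let $P(\theta)=\sum_j\rho_n(|\theta_j|)$, where $\rho_n$ is concave and non-decreasing with $\rho_n(0)=0$. Then Assumption 2 holds with $\mathcal B_n=\mathbb R^{p-s}$.

(ii) Let $P$ be the RePS penalty, with $p\ge n$. Then $\phi$ is a bijection, and
$$
P(\theta)\ge\lambda(\varsigma\nu^{-1}\log p)^{1/4}\sum_j|\theta_j|^{1/4}.\tag{1}
$$
For fixed $K$, the ratio of the two sides tends to one uniformly on $\|\theta\|_\infty\le K$. Assumption 2 holds with $\mathcal B_n=\{\|b\|_\infty\le K\}$ and $q(b)=\|\beta_{\mathcal S^c}\|_1/(4\|\beta\|_1)$, where $\beta=\phi^{-1}(\vartheta^*,b)$.

*Proof.* (i) Concavity gives $|\rho_n(t)-\rho_n(t')|\le\rho_n(t')|t-t'|/t'$ for $t\ge0$ and $t'>0$, which proves (a). The tangent inequality for the concave function $\alpha\mapsto P(\vartheta^*,\alpha b)$ proves (b).

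(ii) For given $M$, each $\theta_j$ determines $\beta_j$. Put
$$
x_j=\nu|\beta_j|^3/M,\qquad h_j=x_j/(e^{x_j}-1)\in(0,1],\qquad w_j=e^{(\beta_j^2-M)/\varsigma}.
$$
Differentiation gives
$$
d\log|\beta_j|=\frac{d\log|\theta_j|+h_j\,d\log M}{1+3h_j},\qquad
d\log M=\frac2M\sum_jw_j\beta_j^2\,d\log|\beta_j|.
$$
Since $\sum_jw_j\beta_j^2\le M$, the fixed-point equation for $\log M$ is a contraction with constant $1/2$. Hence $\phi$ is bijective, and
$$
|d\log M|\le\frac4M\sum_jw_j\beta_j^2\,\big|d\log|\theta_j|\big|.\tag{2}
$$
Inequality (1) follows from $1-e^{-x}\le x$ and $M\ge\varsigma\log p$.

On a fixed box, $x_j\le1$ for large $p$, so $\beta_j^2=O(\sqrt M)$. It follows that $M\sim\varsigma\log p$, $x_j\to0$, $h_j\to1$ and $w_j\le p^{-1+o(1)}$, all uniformly. This proves the asymptotic equality in (1).

When $b$ is multiplied by $\alpha$, (2) gives $d\log M=o(1)\,d\log\alpha$, which proves (b).

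For (a), integrate along the segment from $\vartheta'$ to $\vartheta$. The entries of $\vartheta'$ are bounded away from zero, and $|t|^{-1/2}$ and $|t|^{-3/4}$ are locally integrable. By (2), $\log M$ changes by at most $p^{-1+o(1)}\|\vartheta-\vartheta'\|$. At fixed $M$, the penalty changes by $O(P(\theta^*))\|\vartheta-\vartheta'\|$. Together these bounds give (a). ∎

Let $\mathsf P_\vartheta$ be the law of the data when $\vartheta$ replaces $\vartheta^*$. Put $u^{\rm or}=\sqrt n(\hat\vartheta^{\rm or}-\vartheta^*)$.

**Lemma 4 (Regularity on the active subspace).** Let $\delta_n\to0$. Statements (i)–(iii) hold uniformly in $\|\vartheta-\vartheta^*\|\le\delta_n$, where $u=\sqrt n(\vartheta-\vartheta^*)$.

(i) $\log(d\mathsf P_{\vartheta^*}/d\mathsf P_\vartheta)\le O_{\mathsf P}(1)(1+\|u\|^2)$.

(ii) $\|g(X_{\mathcal S}\vartheta)-g(\gamma^*)\|_n=o_{\mathsf P}(1)$.

(iii) $n^{-1/2}X_{\mathcal S}^\top g(X_{\mathcal S}\vartheta)=\mathcal I(u-u^{\rm or})+o_{\mathsf P}(1)(1+\|u\|)$. In the linear model, $\mathcal I=I_s$. In Cox's model, $\mathcal I$ is the information matrix, which acts as $\pi_0I$ on the orthogonal complement of $\vartheta^*$.

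(iv) There is a constant $C$ such that w.h.p., whenever $\|g(\gamma)-g(\gamma^*)\|_n\le1$ and $\|h\|\le n^{-1/4}$,
$$
\mathcal L_n(\gamma+X_{\mathcal S}h)\le\mathcal L_n(\gamma)+h^\top X_{\mathcal S}^\top g(\gamma)+Cn\|h\|^2.
$$

*Proof.* The linear case follows by expanding squares.

In Cox's model, the full log-likelihood has score $O_{\mathsf P}(\sqrt n)$ at $\vartheta^*$ and Hessian $O_{\mathsf P}(n)$ on bounded sets. This gives (i).

Next, $g=w-D$, where
$$
w_i(\gamma)=e^{\gamma_i}\sum_{k:T_k\le T_i}\frac{D_k}{\sum_{j:T_j\ge T_k}e^{\gamma_j}}.
$$
At $\gamma^*$, all denominators exceed a constant multiple of $n$ w.h.p. Thus $\|g(\gamma^*)\|_n$ is bounded w.h.p., and
$$
\|e^\gamma-e^{\gamma^*}\|_n=o_{\mathsf P}(1)\quad\Longrightarrow\quad\|g(\gamma)-g(\gamma^*)\|_n=o_{\mathsf P}(1).\tag{3}
$$
This gives (ii).

The expansion (iii), with $u^{\rm or}\xrightarrow{d}\mathcal N(0,\mathcal I^{-1})$, is the classical one of Andersen and Gill [2, Sections 3–4]. Covariate components orthogonal to $\vartheta^*$ are independent of the risk sets and weights. Their limiting weighted covariance is therefore the identity, which gives the stated form of $\mathcal I$.

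Finally, $\nabla^2\mathcal L_n\preceq\operatorname{diag}(w)$ and $w_i(\gamma+z)\le e^{2\|z\|_\infty}w_i(\gamma)$. Since $\|X_{\mathcal S}h\|_\infty=o_{\mathsf P}(1)$, the Cauchy–Schwarz inequality applied to $\sum_iw_i\|x_{i,\mathcal S}\|^2$ gives (iv). ∎

## 4. Oracle equivalence without selection

**Theorem 5 (Consistency suffices).** Suppose that Assumption 1 holds, and that Assumption 2(a) holds for $\vartheta\in\mathcal O$. Suppose also that, for some $C$ and some $\delta_n\to0$, w.h.p. every $\theta$ with $Q(\theta)\le\inf Q+1/n$ satisfies
$$
b\in\mathcal B_n,\qquad P(\theta)\le C,\qquad \|\vartheta-\vartheta^*\|+\|g(X\theta)-g(\gamma^*)\|_n\le\delta_n.\tag{4}
$$

(i) In the linear model, $\sqrt n(\hat\vartheta-\hat\vartheta^{\rm or})=o_{\mathsf P}(1)$.

(ii) In Cox's model,
$$
\sqrt n\left(\frac{\hat\vartheta}{\|\hat\vartheta\|}-\frac{\hat\vartheta^{\rm or}}{\|\hat\vartheta^{\rm or}\|}\right)=o_{\mathsf P}(1).
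$$
In particular, all ratios of active coefficients have their oracle normal limits.

The proof adapts Le Cam's discretization device [17, Section 5.7]. A global minimizer can be moved to a grid almost for free, and at each grid point a change of measure supplies independence.

*Proof.* Fix a small $\eta>0$. Constants $C_1,C_2,\dots$ do not depend on $\eta$.

*Step 1: A grid of restricted fits.* In the linear model, let $\mathcal G$ be a maximal $\eta n^{-1/2}$-separated subset of $\mathbb R^s$, and put
$$
\mathcal F_v=\{v\}\times\mathbb R^{p-s},\qquad \Pi_v=I_s.
$$
In Cox's model, take $\mathcal G$ in the sphere of radius $\|\vartheta^*\|$ instead. Put $\mathcal F_v=\{tv:t>0\}\times\mathbb R^{p-s}$, and let $\Pi_v$ project onto $v^\perp$. In both cases, retain only the grid points within $2\delta_n+n^{-1/2}$ of $\vartheta^*$.

On $\mathcal F_v$, the objective depends on the data only through
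$$
\mathcal D_v=(y-X_{\mathcal S}v,Z)\qquad\text{or}\qquad\mathcal D_v=(T,D,X_{\mathcal S}v,Z),
$$
respectively. Choose a $\mathcal D_v$-measurable $\theta(v)$ minimizing $Q$ on $\mathcal F_v$ to within $n^{-2}$. Define
$$
d_v=g(X\theta(v))-g(X_{\mathcal S}v),\qquad \chi_v=\|\Pi_vX_{\mathcal S}^\top d_v\|^2/\|d_v\|^2,
$$
with $0/0=0$.

*Step 2: Change of measure.* Under $\mathsf P_v$, the Gaussian matrix $X_{\mathcal S}\Pi_v$ is independent of $\mathcal D_v$, and hence of $d_v$. Therefore $\mathsf P_v(\chi_v>x)\le2^{s/2}e^{-x/4}$.

Put $m_v=1+n\|v-\vartheta^*\|^2$. Let $E_K$ be the event that $\log(d\mathsf P_{\vartheta^*}/d\mathsf P_v)\le Km_v$ for all $v\in\mathcal G$. Then
$$
\mathsf P_{\vartheta^*}\Big(E_K,\ \max_v\chi_v/m_v>K'\Big)\le2^{s/2}\sum_ve^{-(K'/4-K)m_v}.
$$
The points $\sqrt n(v-\vartheta^*)$ are $\eta$-separated, so this sum tends to zero as $K'\to\infty$, uniformly in $n$. Lemma 4(i) now gives $\max_v\chi_v/m_v=O_{\mathsf P}(1)$.

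*Step 3: Approximate minimizers have small scores.* Suppose that $Q(\theta)\le\inf Q+a^2/n$, where $0<a\le1$. Move $\vartheta$ a distance $a/\sqrt n$ against the score. Lemma 4(iv), Assumption 2(a) and (4) give
$$
n^{-1/2}\|X_{\mathcal S}^\top g(X\theta)\|\le C_1a+o_{\mathsf P}(1).\tag{5}
$$
In particular, the left side is $o_{\mathsf P}(1)$ at $\hat\theta$.

*Step 4: Rounding the global minimizer.* Let $\bar\vartheta=\hat\vartheta$ in the linear model, and $\bar\vartheta=\|\vartheta^*\|\hat\vartheta/\|\hat\vartheta\|$ in Cox's model. Let $\hat v$ be the grid point nearest to $\bar\vartheta$.

The set $\mathcal F_{\hat v}$ contains a point $(\hat\vartheta+h,\hat b)$ with $\|h\|\le2\eta/\sqrt n$. By Step 3, Lemma 4(iv) and Assumption 2(a), w.h.p.
$$
Q(\theta(\hat v))\le\inf Q+C_2\eta^2/n.
$$
Thus (4) and (5) apply to $\theta(\hat v)$. Also, $\|d_{\hat v}\|_n=o_{\mathsf P}(1)$ by Lemma 4(ii). With $u=\sqrt n(\hat v-\vartheta^*)$, Step 2 yields
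$$
n^{-1/2}\|\Pi_{\hat v}X_{\mathcal S}^\top g(X_{\mathcal S}\hat v)\|\le C_3\eta+o_{\mathsf P}(1)(1+\|u\|).
$$

Put $\Pi=\Pi_{\vartheta^*}$. We have $\Pi_{\hat v}=\Pi+o_{\mathsf P}(1)$ and $u=\Pi u+o_{\mathsf P}(\|u\|)$. Since $\Pi\mathcal I$ is a positive multiple of $\Pi$, Lemma 4(iii) gives first $u=O_{\mathsf P}(1)$, and then
$$
\|\sqrt n(\bar\vartheta-\vartheta^*)-\Pi u^{\rm or}\|\le C_4\eta+o_{\mathsf P}(1).
$$
Let $\eta\downarrow0$. This proves (i), and the delta method gives (ii). ∎

**Remark 6 (Scope).** The proof uses no bound on $p$, on the number of selected variables, or on the rate $\delta_n$. It is unchanged if $Zb$ is replaced by any measurable vector $f(Z,b)$, such as the output of a neural network. By (3), the residual condition in Cox's model holds whenever the fitted relative risks are consistent in $\|\cdot\|_n$.

## 5. Asymptotic normality beyond the oracle regime

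In this section the model is linear. The rows of $Z$ are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma$ may be singular. Write $\|b\|_\Sigma^2=b^\top\Sigma b$, and define
$$
R(b)=\min_\vartheta\tfrac12\|y-X_{\mathcal S}\vartheta-Zb\|_n^2,\qquad H(b)=R(b)+P(\vartheta^*,b),
$$
$$
\kappa(b)=\frac{2R(b)+q(b)P(\vartheta^*,b)}{H(b)}\in[0,2].
$$

Express the projections of $\epsilon$ and $Z$ onto the orthogonal complement of the columns of $X_{\mathcal S}$ in an orthonormal basis, and call them $\tilde\epsilon$ and $\tilde Z$. The function $H$ depends only on $(\tilde\epsilon,\tilde Z)$. Put $H_0=\inf H$, and choose $b^\circ$ as a function of $(\tilde\epsilon,\tilde Z)$ with $H(b^\circ)\le(1+n^{-2})H_0$. Note that $H_0\le H(0)=O_{\mathsf P}(1)$.

**Assumption 7 (Bounded error and non-degeneracy).** For some constant $C$, w.h.p. $\hat b,b^\circ\in\mathcal B_n$ and
$$
\|\hat\vartheta\|+\|\hat b\|_\Sigma+\|b^\circ\|_\Sigma\le C,\qquad H_0\ge\varrho_n/C,\qquad\kappa(\hat b)\ge1/C.
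$$

For the penalties of Lemma 3(i), this is automatic if $\limsup\operatorname{rank}(\Sigma)/n<1$. Indeed, $\inf R$ and the smallest singular value of the whitened design divided by $\sqrt n$ are then bounded below w.h.p. Section 6.2 verifies the assumption for independent covariates with $p\gg n$.

If the active coordinates were unpenalized, normality would follow by conditioning on $(\tilde\epsilon,\tilde Z)$, as in [19]. A penalty on them, however small, could make a non-convex minimizer jump to a distant point that depends on $X_{\mathcal S}^\top Z$. The next lemma excludes this. It uses a perturbation that nearly preserves the law of the data, in the spirit of stochastic stability for spin glasses [1].

**Lemma 8 (Stability of the global minimizer).** Suppose that Assumptions 2 and 7 hold. Let $\zeta_0\sim\mathcal N(0,1)$, $\zeta\sim\mathcal N(0,\Sigma)$ and $(\tilde\epsilon,\tilde Z)$ be independent, and put $\xi(b)=\sigma\zeta_0+\zeta^\top b$. Let $n^{-1/2}\le t_n\to0$.

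Let $b$ be any random vector, possibly depending on $(\zeta_0,\zeta)$, such that $b\in\mathcal B_n$ w.h.p., $H(b)=O_{\mathsf P}(1)$ and $\xi(b)=O_{\mathsf P}(\sqrt n)$. Then
$$
|\kappa(b)\xi(b)-\kappa(b^\circ)\xi(b^\circ)|\le\frac{n\sigma}{t_n}\log\frac{H(b)}{H_0}+o_{\mathsf P}(1)(1+|\xi(b)|).
$$

*Proof.* *Step 1: An almost exchangeable pair.* Put
$$
e=\|\tilde\epsilon\|,\qquad \mu=\tilde Z^\top\tilde\epsilon/e,\qquad Z^\perp=\tilde Z-\tilde\epsilon\mu^\top/e.
$$
These three objects are independent, $\mu\sim\mathcal N(0,\Sigma)$, and
$$
2nR(b)=(e-\mu^\top b)^2+\|Z^\perp b\|^2.
$$
Define $R'$, $H'$ and $H_0'$ by replacing $(e,\mu)$ with
$$
e'=e\exp(-t_n\zeta_0/n),\qquad \mu'=(1-t_n^2/n)^{1/2}\mu+t_n\zeta/\sqrt n.
$$

The pair $(\mu,\mu')$ is exchangeable. Rescaling a $\chi_{n-s}$ variable by $1+o(n^{-1/2})$ changes its law by $o(1)$ in total variation. Since $\zeta_0$ is symmetric, the laws of $(e,e')$ and $(e',e)$ therefore differ by $o(1)$. Consequently,
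$$
V=\frac{n\sigma}{t_n}\log\frac{H_0}{H_0'}\qquad\text{satisfies}\qquad\mathsf E\arctan V\to0.
$$
Here we set $V=0$ if either infimum vanishes.

*Step 2: Transporting a candidate.* Put $\alpha=e'/\{e+(\mu'-\mu)^\top b\}$. Then $e'-\alpha\mu'^\top b=\alpha(e-\mu^\top b)$, so
$$
R'(\alpha b)=\alpha^2R(b).
$$
We have $e/\sqrt n\to\sigma$ in probability, and $H(b)=O_{\mathsf P}(1)$ gives $\mu^\top b/e=O_{\mathsf P}(1)$. Hence
$$
\alpha-1=-\frac{t_n}{n\sigma}\big\{\xi(b)+o_{\mathsf P}(1)(1+|\xi(b)|)\big\}=o_{\mathsf P}(n^{-1/2}).
$$
By Assumption 2(b),
$$
H_0'\le H'(\alpha b)\le H(b)\{1+\kappa(b)(\alpha-1)+o_{\mathsf P}(1)|\alpha-1|\}.
$$
Taking logarithms gives
$$
V\ge\kappa(b)\xi(b)-\frac{n\sigma}{t_n}\log\frac{H(b)}{H_0}-o_{\mathsf P}(1)(1+|\xi(b)|).\tag{6}
$$

*Step 3: Symmetry forces equality.* The variable $Y=\kappa(b^\circ)\xi(b^\circ)$ is symmetric and tight. Applying (6) to $b^\circ$ gives $V\ge Y-o_{\mathsf P}(1)$.

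Thus the bounded variable $\arctan V-\arctan Y$ has mean tending to zero and negative part $o_{\mathsf P}(1)$. It tends to zero in probability, and tightness gives $V=Y+o_{\mathsf P}(1)$. Substitution in (6) proves one side of the assertion. Replacing $(\zeta_0,\zeta)$ by its negative proves the other. ∎

**Theorem 9 (Normality without consistency).** Under Assumptions 1, 2 and 7, there are vectors $G_n\sim\mathcal N(0,I_s)$, independent of $\hat\vartheta^{\rm or}$, such that
$$
\sqrt n(\hat\vartheta-\hat\vartheta^{\rm or})=\|\hat b\|_\Sigma\,G_n+o_{\mathsf P}(1).
$$
Moreover,
$$
\frac{\sqrt n(\hat\vartheta-\vartheta^*)}{(\sigma^2+\|\hat b\|_\Sigma^2)^{1/2}}\xrightarrow{d}\mathcal N(0,I_s).
$$
The oracle limit $\mathcal N(0,\sigma^2I_s)$ holds for $\sqrt n(\hat\vartheta-\vartheta^*)$ if and only if $\|\hat b\|_\Sigma=o_{\mathsf P}(1)$.

*Proof.* *Step 1: Orthogonal decomposition.* Put
$$
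F=(X_{\mathcal S}^\top X_{\mathcal S})^{1/2},\qquad \Xi(b)=F^{-1}X_{\mathcal S}^\top(\epsilon-Zb),\qquad z=F(\hat\vartheta-\vartheta^*).
$$
The coordinates of $\Xi$ are independent copies of the process $\xi$ in Lemma 8, and are independent of $(\tilde\epsilon,\tilde Z)$. Also, $F/\sqrt n\to I_s$ in probability, and
$$
Q(\vartheta,b)=H(b)+\frac{\|F(\vartheta-\vartheta^*)-\Xi(b)\|^2}{2n}+P(\vartheta,b)-P(\vartheta^*,b).
$$

For bounded $\vartheta$ and $b\in\mathcal B_n$, the last difference is at most $\eta_nn^{-1/2}H(b)\|\vartheta-\vartheta^*\|$ in absolute value w.h.p., where $1/n\le\eta_n\to0$. Comparing $\hat\theta$ with $(\vartheta^*+F^{-1}\Xi(b^\circ),b^\circ)$ gives
$$
H(\hat b)\Big(1-\frac{2\eta_n\|z\|}n\Big)+\frac{\|z-\Xi(\hat b)\|^2}{2n}\le H_0\{1+O_{\mathsf P}(\eta_n/n)\}.
$$
Since $z=O_{\mathsf P}(\sqrt n)$ and $H_0\le H(\hat b)$, it follows that
$$
n\log\frac{H(\hat b)}{H_0}+\|z-\Xi(\hat b)\|^2\le O_{\mathsf P}(\eta_n)(1+\|z\|).\tag{7}
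$$

*Step 2: Tightness.* Apply Lemma 8 to each coordinate of $\Xi$, with $t_n=\sqrt{\eta_n}$. By (7),
$$
\|\kappa(\hat b)\Xi(\hat b)-\kappa(b^\circ)\Xi(b^\circ)\|\le o_{\mathsf P}(1)(1+\|z\|).\tag{8}
$$
As $\kappa(\hat b)\ge1/C$ w.h.p. and $\Xi(b^\circ)$ is tight, (7) and (8) imply $z=O_{\mathsf P}(1)$.

*Step 3: Identification.* Apply Lemma 8 once more, now with $\xi$ independent of all the data. Then $\kappa(\hat b)\xi(\hat b)-\kappa(b^\circ)\xi(b^\circ)=o_{\mathsf P}(1)$. Given the data, this variable is centered Gaussian with variance
$$
\sigma^2\{\kappa(\hat b)-\kappa(b^\circ)\}^2+\|\kappa(\hat b)\hat b-\kappa(b^\circ)b^\circ\|_\Sigma^2.
$$
The variance must therefore be $o_{\mathsf P}(1)$. Hence $\|\hat b-b^\circ\|_\Sigma=o_{\mathsf P}(1)$, and (7) and (8) give
$$
z=\Xi(b^\circ)+o_{\mathsf P}(1).
$$

Finally, $\Xi(0)=F(\hat\vartheta^{\rm or}-\vartheta^*)$. Given $X_{\mathcal S}$ and $(\tilde\epsilon,\tilde Z)$, the vectors $\Xi(0)$ and $\Xi(b^\circ)-\Xi(0)$ are independent centered Gaussians, with covariances $\sigma^2I_s$ and $\|b^\circ\|_\Sigma^2I_s$. This proves both displays. The last assertion follows from the characteristic function of $\Xi(b^\circ)$. ∎

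**Remark 10 (Confidence intervals).** Up to $o_{\mathsf P}(1)$, the quantity $\sigma^2+\|\hat b\|_\Sigma^2$ is the mean squared prediction error of $\hat\theta$ on a new observation. Any diverging number of held-out observations estimates it consistently. The classical intervals for the active coefficients are therefore valid when the test error is used as the variance.

## 6. Applications

Put $L=\log(p/n)$ and $N=n/(2L)$. Fix a non-zero, concave, non-decreasing function $\psi$ on $[0,\infty)$ with $\psi(0)=0$. A jump at zero is allowed. Define
$$
\Psi(\theta)=\frac1N\sum_j\psi(\sqrt N|\theta_j|),\qquad
c(u)=\inf_{0<a<2\sqrt u}\frac{\psi(a)}{2a\sqrt u-a^2}.
$$
The substitution $a=\eta\sqrt u$ shows that $c>0$, that $\sqrt u\,c(u)$ is non-increasing, and that $uc(u)$ is non-decreasing. Thus $c$ decreases continuously and strictly from $\infty$ to $0$.

**Assumption 11 (Penalty scale).** The linear model of Assumption 1 holds, and $p/n\to\infty$. Both $\psi(\sqrt N)/N$ and $P(\theta^*)$ are $o(n^{-1/2})$. Either $P=\Lambda_n\Psi$ with $\Lambda_n>0$, or $P$ is the RePS penalty, in which case we put
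$$
\psi(a)=a^{1/4},\qquad \Lambda_n=\lambda(\varsigma\nu^{-1}\log p)^{1/4}N^{7/8}.
$$
Finally, $\Lambda_n\to\Lambda\in(0,\infty]$. The limit $\Lambda=0$ is also allowed when $\psi(a)=a^q$ with $0<q<1$.

For RePS, the two smallness conditions read $L=o(n^{3/7})$ and $\lambda(\log p)^{1/4}=o(n^{-1/2})$.

In all cases, $N\to\infty$ and $\log p=o(n)$. By Lemma 3, $P\ge\Lambda_n\Psi$, and Assumption 2 holds with $\varrho_n=\min(1,\Lambda_n)$.

Let $u_*\in[0,\infty]$ solve $2\Lambda c(u_*)=1$, with $u_*=0$ if $\Lambda=0$ and $u_*=\infty$ if $\Lambda=\infty$. Then $\sqrt{u_*}$ is the threshold of the scalar rule $z\mapsto\arg\min_a\{\frac12(z-a)^2+\Lambda\psi(|a|)\}$.

We also put $A=(\epsilon/\sigma,X_{\mathcal S})$ and $w=(\sigma,\vartheta^*-\vartheta)$. Thus $A$ is a standard Gaussian matrix, $\|w\|\ge\sigma$, and $y-X\theta=Aw-Zb$.

### 6.1. Arbitrary inactive covariates

**Theorem 12 (A design-free threshold).** Suppose that Assumption 11 holds, that $u_*>\sigma^2$, and that $\max_j\|Z_j\|_n\le1+o_{\mathsf P}(1)$. For RePS, minimize over a fixed box $\|\theta\|_\infty\le K$ with $K>\|\theta^*\|_\infty$. Then
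$$
\sqrt n(\hat\vartheta-\hat\vartheta^{\rm or})=o_{\mathsf P}(1).
$$

*Proof.* We verify (4). Rescaling $b$ by $1+o(1)$ changes $\Psi(b)$ by a factor $1+o(1)$, so we may suppose that $\|Z_j\|_n\le1$.

Choose $\Lambda'<\Lambda$ and $u_1>\sigma^2$ with $2\Lambda'c(u_1)\ge1$. Then
$$
\Lambda'\psi(a)\ge\psi_1(a):=\tfrac12\{u_1-(\sqrt{u_1}-a)_+^2\}.
$$
The least squares objective penalized by $\psi_1$ is concave in each $b_j$ on either interval between $0$ and $\pm\sqrt{u_1/N}$. As in [15], such coordinates can be moved to endpoints, one at a time, without increasing it. Therefore
$$
\tfrac12\|Aw-Zb\|_n^2+\Lambda'\Psi(b)\ge\tfrac12\min_T\big\{\|(I-E_T)Aw\|_n^2+u_1|T|/N\big\},
$$
where $E_T$ projects onto the span of the columns of $Z$ indexed by $T$.

Uniformly for $k\le N$, we have $2\log\binom pk\le n\{k/N+o(1)\}$. Conditionally on $Z$, Gaussian concentration and a union bound thus give
$$
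\|E_TAw\|_n^2\le\{|T|/N+o_{\mathsf P}(1)\}\|w\|^2\qquad(|T|\le N).
$$
Scaling $w$ down if $\|w\|^2>u_1$, we obtain, uniformly in $(w,b)$,
$$
\tfrac12\|Aw-Zb\|_n^2+\Lambda'\Psi(b)\ge\tfrac12\min(\|w\|^2,u_1)-o_{\mathsf P}(1).\tag{9}
$$

Now $Q(\theta^*)\to\sigma^2/2$ in probability. Uniformly over the approximate minimizers in Theorem 5, it follows that
$$
\|\vartheta-\vartheta^*\|+\Psi(b)=o_{\mathsf P}(1),\qquad \|Aw-Zb\|_n^2\le\sigma^2+o_{\mathsf P}(1),
$$
and that $P(\theta)$ is bounded w.h.p. Applying (9) to $b/2$ gives $\|Aw-Zb/2\|_n^2\ge\sigma^2-o_{\mathsf P}(1)$. The parallelogram identity then gives $\|Zb\|_n=o_{\mathsf P}(1)$. Thus (4) holds. ∎

### 6.2. Independent Gaussian covariates

From now on Assumption 11 holds, and $Z$ has i.i.d. $\mathcal N(0,1)$ entries. By Theorem 9, the main remaining task is to find $\|\hat b\|$.

**Lemma 13 (Gaussian estimates).** For fixed $\alpha,\varepsilon,B>0$, the following hold w.h.p., with positive constants $c_\alpha,C_\varepsilon,C_B$.

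(i) If $b$ has at most $\lceil\alpha N\rceil$ non-zero entries, $w\in\mathbb R^{s+1}$ and $x^2=\|w\|^2+\|b\|^2$, then
$$
\max(c_\alpha,1-\sqrt\alpha-\varepsilon)\,x\le\|Aw-Zb\|_n\le(1+\sqrt\alpha+\varepsilon)\,x.
$$

(ii) For all $b$, $\ \|Zb\|_n\le(1+\varepsilon)\|b\|_1/\sqrt N+C_\varepsilon\|b\|$.

(iii) If $\Psi(b)\le B$ and $\|Aw-Zb\|_n\le B$, then $\|w\|+\|b\|+\|b\|_1/\sqrt N\le C_B$.

(iv) We have $\max_j\|Z_j\|_n\le1+\varepsilon$, and $\max_j|Z_j^\top r|\ge(1-\varepsilon)\sqrt{2L}\,\|r\|$ for every $r\in\mathbb R^n$.

*Proof.* For $k\le n$, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ [8]. For $k\le n/2$ and small $t$, the smallest is below $t\sqrt n$ with probability at most $(2et)^{n/2}$ [5, Lemma 4.1]. A union bound over $e^{(\alpha+o(1))n/2}$ supports proves (i).

For (ii), sort the entries by magnitude into blocks $b_k$ of size $m=\lceil\alpha N\rceil$. Use $\|b_k\|\le\|b_{k-1}\|_1/\sqrt m$, apply (i), and take $\alpha$ large.

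In (iii), at most $BN/\psi(1)$ entries exceed $N^{-1/2}$ in magnitude. The remaining vector $b'$ satisfies $\|b'\|^2\le\|b'\|_1/\sqrt N\le B/\psi(1)$. Apply (ii) to $b'$ and (i) to the large entries.

The first part of (iv) follows from $\log p=o(n)$. For the second, let $|r|_*$ be the root mean square of the $n$ largest values $|Z_j^\top r|$. This is a norm. A union bound over $n$-column submatrices gives $|r|_*\le C\sqrt L\|r\|$ for all $r$, w.h.p.

For a fixed unit vector $r$ and small $\varepsilon$, the number of $j$ with $|Z_j^\top r|\ge(1-\varepsilon)\sqrt{2L}$ is binomial with mean at least $ne^{\varepsilon L}$. It is below $n$ with probability at most $\exp(-ne^{\varepsilon L}/8)$. An $\varepsilon$-net of size $(3/\varepsilon)^n$ now gives $|r|_*\ge(1-C'\varepsilon)\sqrt{2L}\|r\|$ for all $r$. ∎

Let $c_t$ be defined like $c$, with $\psi(a)+ta^2$ in place of $\psi(a)$. The next proof uses nested first-moment bounds, as in the generalized random energy model [7].

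**Lemma 14 (Cost of fitting noise).** Fix $B,K>0$, and put $h_t=\min(c_t,K)$. Let $|t|$ be sufficiently small, depending only on $B$, $\psi$ and $\min(K,1)$. Then, uniformly over the pairs in Lemma 13(iii),
$$
\Psi(b)+t\|b\|^2\ge\int_{\|Aw-Zb\|_n^2}^{\|w\|^2}h_t(u)\,du-o_{\mathsf P}(1).
$$
The integral is signed.

*Proof.* By Lemma 13(ii)–(iii), all residuals formed from subvectors of $b$ have $\|\cdot\|_n^2\le\bar u-1$, for a constant $\bar u$. There is $m_0>0$ with $\psi(a)\ge m_0a^2$ for $a\le4\sqrt{\bar u}$. Hence $|c_t-c|\le|t|c/m_0$ on $(0,\bar u]$. Take $|t|\le m_0/2$ so small that $h_t\ge2|t|$ on this interval.

*Step 1: One change of the residual.* Let $r'=r-z$, and let $\omega$ be the angle between $r$ and $z$. Put
$$
u=\|r\|_n^2,\qquad u'=\|r'\|_n^2,\qquad x=\|z\|_n,\qquad d=-\log\sin^2\omega.
$$
If $u,u'\le\bar u$, we claim that
$$
\int_{u'}^uh_t\le d\,\psi(x/\sqrt d)+tx^2.
$$

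First suppose that $u'<u$. Put $\eta=x/(\sqrt u\cos\omega)\in(0,2)$ and $k=2\eta-\eta^2\in(0,1]$. Then $u'=u(1-k\cos^2\omega)$, and
$$
c_t(v)\le\{\psi(\eta\sqrt v)+t\eta^2v\}/(kv).
$$
By Bernoulli's inequality, the measure $dv/(kv)$ on $[u',u]$ has mass at most $d$. The integral of $\eta^2v$ against it is $x^2$. The claim follows from Jensen's inequality for $\psi(\sqrt{\cdot}\,)$, because $d\,\psi(x/\sqrt d)$ is non-decreasing in $d$.

If $u'\ge u$, the left side is at most $-2|t|(u'-u)$. When $x\le4\sqrt{\bar ud}$, the right side is non-negative. Otherwise $u'-u\ge x^2-2x\sqrt{ud}\ge x^2/2$, which again proves the claim.

*Step 2: Nested union bounds.* Fix a small $\delta>0$ and an integer $J$. Sort $b$ by magnitude into blocks $b_1,b_2,\dots$ of size $\lceil\delta N\rceil$. Approximate $w,b_1,\dots,b_J$ by points of nets of fixed mesh, on the same supports and without increasing the block norms. Since $N=o(n)$, there are at most $e^{(l\delta+o(1))n/2}$ choices for $w$ and the first $l$ blocks.

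For a fixed choice, subtract the approximating blocks successively, omitting zero blocks. Let $x_k,d_k$ be the quantities of Step 1. Disjoint blocks produce independent isotropic vectors. Conditionally on the preceding steps, $\sin^2\omega_k$ therefore has the $\mathrm{Beta}(\frac{n-1}2,\frac12)$ law, and
$$
\mathsf P(d_k>z\mid\text{past})\le e^{-(n-1)z/2}.
$$
A union bound shows that, w.h.p., for every choice,
$$
d_1+\dots+d_l\le(l+1)\delta\qquad(l\le J).
$$

*Step 3: Summation by parts.* Put $y_k=\|b_k\|$ and $f(z)=\psi(\sqrt z)$. Let $a_k$ be the intercept of the right tangent to $f$ at $y_k^2/\delta$. The $a_k$ are non-negative and non-increasing, and $a_1\le f(y_1^2/\delta)$. The tangent inequality and Step 2 give
$$
\sum_{k\le J}d_kf(y_k^2/d_k)\le\sum_{k\le J}\big\{\delta f(y_k^2/\delta)+a_k(d_k-\delta)\big\}
\le\sum_{k\le J}\delta f(y_k^2/\delta)+\delta a_1.
$$
By the ordering, $\delta f(y_k^2/\delta)\le\Psi(b_{k-1})$ for $k\ge2$. By concavity of $\psi$, $\delta f(y_1^2/\delta)=O(\sqrt\delta)$.

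Lemma 13(i) gives $x_k\le(1+2\sqrt\delta)y_k$. It also gives $\sum x_k^2=\sum y_k^2+O(\sqrt\delta)$ for a sufficiently fine mesh. Summing Step 1 therefore proves the lemma for $b_1+\dots+b_J$, with error $O(\sqrt\delta)+o_{\mathsf P}(1)$. The constant in this error does not depend on $J$.

*Step 4: The remaining entries.* Let $b'$ consist of the remaining blocks, and put $\mu=\|b'\|_1/\sqrt N\le C_B$. Its entries are at most $a/\sqrt N$ in magnitude, where $a=C_B/\sqrt{J\delta}$. Thus
$$
\Psi(b')\ge\mu\psi(a)/a,\qquad\|b'\|^2\le a\mu.
$$
By Lemma 13(ii), subtracting $Zb'$ changes the residual norm by at most $(1+\varepsilon)\mu+C_\varepsilon\sqrt{a\mu}$. The definition of $h_t$ gives
$$
2\sqrt u\,h_t(u)\le\min\big\{\psi(a)/a+(K+|t|)a,\ 2K\sqrt{\bar u}\big\}.
$$
The integral therefore changes by at most $\Psi(b')+O(\varepsilon+C_\varepsilon\sqrt a)$. To finish, choose $\delta$ and $\varepsilon$ small, then $J$ large, and finally the mesh small. ∎

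**Theorem 15 (Exact asymptotic variance).** Under Assumption 11, with independent standard Gaussian covariates, every global minimizer over $\mathbb R^p$ satisfies
$$
\sqrt n(\hat\vartheta-\vartheta^*)\xrightarrow{d}\mathcal N\big(0,(\sigma^2+\mathcal V)I_s\big),\qquad
\mathcal V=\int_{\min(u_*,\sigma^2)}^{\sigma^2}\Big(-1-\frac{2uc'(u)}{c(u)}\Big)du.
$$
The integrand lies in $[0,1]$, so the variance is at most twice the oracle variance.

*Proof.* The bounds on the integrand follow from the monotonicity of $\sqrt u\,c(u)$ and $uc(u)$.

If $\Lambda=\infty$, Lemma 13(iii) places $\hat\theta$ in a fixed box w.h.p., and Theorem 12 applies. Otherwise, put $K_*=1/(2\Lambda)\in(0,\infty]$ and
$$
\mathcal J(w,b)=\frac{\|Aw-Zb\|_n^2}{2\Lambda_n}+\Psi(b),\qquad \Phi_t=\int_0^{\sigma^2}\min(c_t,K_*).
$$

*Step 1: Upper bound.* We use matching pursuit [11]; see [18] for its use with Gaussian dictionaries. Start from $b=0$ and the residual $\epsilon$. When the residual has $\|r\|_n^2=u>u_*$, choose a column as in Lemma 13(iv). Change its coefficient by $a(u)/\sqrt N$, with the sign that reduces the residual. Here $a(u)>0$ is chosen so that
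$$
\psi(a(u))\le(1+\varepsilon)c(u)\{2a(u)\sqrt u-a(u)^2\}.
$$
If $u_*>0$, compactness lets us choose $a$ with finitely many values. If $u_*=0$, take the exact minimizer $a(u)=\frac{2-2q}{2-q}\sqrt u$. The iteration then converges geometrically to an interpolator.

Each step lowers $u$ by at least $(1-o_{\mathsf P}(1))(2a\sqrt u-a^2)/N$. By subadditivity, it raises $\Psi$ by at most $\psi(a)/N$. Since $c$ decreases, the total cost is at most
$$
(1+2\varepsilon)\int_{\min(u_*,\sigma^2)}^{\sigma^2}c+o_{\mathsf P}(1).
$$
The resulting $b$ is bounded by Lemma 13(iii). As $\Psi(\theta^*)\to0$, letting $\varepsilon\downarrow0$ and using Lemma 3(ii) for RePS gives
$$
\max(\inf Q,H_0)\le\Lambda_n\{\Phi_0+o_{\mathsf P}(1)\}.
$$
Thus both $b=\hat b$ and $b=b^\circ$ satisfy $\mathcal J(w,b)\le\Phi_0+o_{\mathsf P}(1)$, where $\vartheta$ is fitted by least squares given $b$.

*Step 2: Lower bound.* Apply Lemma 14 to either pair, with $K=K_*$, or with $K\uparrow\infty$ if $K_*=\infty$. Since $\|w\|^2\ge\sigma^2$,
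$$
\mathcal J(w,b)+t\|b\|^2\ge\Phi_t-o_{\mathsf P}(1).
$$
Hence $t\|b\|^2\ge\Phi_t-\Phi_0-o_{\mathsf P}(1)$ for small $t$ of either sign.

*Step 3: Differentiation.* Fix $u\le\sigma^2$ and take $t$ small. For $k\ge2|t|$, the inequality $c_t(u)\ge k$ is equivalent to
$$
\psi(a)+(k+t)a^2\ge2ak\sqrt u\qquad\text{for all }a>0.
$$
Indeed, this is automatic for $a\ge2\sqrt u$, by the choice of $t$ in Lemma 14. The same condition expresses $c(uk^2/(k+t)^2)\ge k+t$. By continuity,
$$
c_t(u)+t=c\Big(\frac{u\,c_t(u)^2}{(c_t(u)+t)^2}\Big).
$$
Wherever $c$ is differentiable, this gives $\partial_tc_t(u)|_{t=0}=-1-2uc'(u)/c(u)$.

The difference quotients of $\min(c_t,K_*)$ are dominated by the integrable function $\min(c,K_*)/m_0$. Thus $\Phi_t$ has derivative $\mathcal V$ at zero. By Step 2, both $\|\hat b\|^2$ and $\|b^\circ\|^2$ converge to $\mathcal V$ in probability.

*Step 4: Verification of Assumption 7.* Lemma 13(iii) gives the required boundedness. Step 2 with $t=0$ gives $H_0\ge\Lambda_n\{\Phi_0-o_{\mathsf P}(1)\}$.

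If $\Lambda=0$, the penalty is bridge or RePS. Its active part is $o(\Lambda_n)$, so $\kappa(\hat b)\ge q-o_{\mathsf P}(1)$.

If $\Lambda>0$, apply Lemma 14 with $t=0$ and $K=2K_*$. With $u'=2R(\hat b)$, it gives
$$
K_*u'+\int_{u'}^{\sigma^2}\min(c,2K_*)\le\Phi_0+o_{\mathsf P}(1).
$$
Since $c>K_*$ below $u_*$, this forces $u'\ge\min(u_*,\sigma^2)-o_{\mathsf P}(1)$. As $H(\hat b)$ is bounded w.h.p., $\kappa(\hat b)$ is again bounded below. Theorem 9 completes the proof. ∎

**Example 16 (Standard penalties).** Put $\lambda_0=\sigma\sqrt{2\log(p/n)/n}$. For $\psi(a)=a^q$,
$$
c(u)=\tfrac12k_qu^{q/2-1},\qquad k_q=(2-q)\Big(\frac{2-q}{2-2q}\Big)^{1-q}.
$$
The critical RePS penalty, at which $u_*=\sigma^2$, is therefore
$$
\lambda_c=\frac47\Big(\frac67\Big)^{3/4}\Big(\frac{\nu}{\varsigma\log p}\Big)^{1/4}\Big(\frac{2\sigma^2\log(p/n)}{n}\Big)^{7/8}.\tag{10}
$$

For MCP with shape $m>1$ and $\lambda=t/\sqrt N$, direct minimization gives
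$$
c(u)=\min\{t/(2\sqrt u),\ mt^2/(2u)\}.
$$
SCAD with shape $m>2$ dominates MCP with shape $m+1$, and has the same initial slope and plateau. It therefore has the same function $c$ as that MCP. Theorem 15 gives the following table.

| Penalty | Tuning ratio $x$ | Asymptotic variance divided by $\sigma^2$ |
|---|---|---|
| RePS | $\lambda/\lambda_c$ | $1+\frac34(1-x^{8/7})_+$ |
| Bridge, $\lambda\Vert\theta\Vert_q^q$ | $k_q\lambda/\lambda_0^{2-q}$ | $1+(1-q)(1-x^{2/(2-q)})_+$ |
| Best subset, $\frac12\lambda^2\Vert\theta\Vert_0$ | $\lambda/\lambda_0$ | $1+(1-x^2)_+$ |
| MCP, shape $m$ | $\lambda/\lambda_0$ | $1+(1-m^2x^2)_+$ |
| SCAD, shape $m$ | $\lambda/\lambda_0$ | $1+(1-(m+1)^2x^2)_+$ |

The first three rows show that the threshold in Theorem 12 is sharp for those penalties.

For $\lambda\ll\lambda_c$, the oracle limit in [13] fails for the global minimizer. Nominal 95% intervals using the oracle variance then have limiting coverage of about 86%.

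Oracle efficiency also extends well beyond exact selection. Consider BIC with known $\sigma$, so that $\lambda^2=\sigma^2\log n/n$, and let $p=n^a$. Exact selection fails for $a>1/2$, because the largest squared null $z$-score is asymptotic to $2\log p$. For $a>1$, however, the variance ratio is
$$
1+\Big(1-\frac1{2(a-1)}\Big)_+,
$$
which equals one precisely when $a\le3/2$.

## 7. Concluding remarks

Independence between the active and inactive covariates is a substantive assumption. Without it, a false positive can absorb part of an active coefficient. The results also concern exact global minimizers, and do not provide an efficient algorithm for computing them.

For Cox's model, we have proved oracle efficiency of the direction only, under the consistency condition (4). Overfitting can inflate the length of a likelihood estimator, as it does in logistic regression [16, 14]. The distribution of that length, and the analogue of Theorem 9 for the partial likelihood, remain open.
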